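\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sll}{\mathfrak{sl}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SU}{\mathrm{SU}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A polar angle proof of Podobryaev's existence theorem\\ for sub-Lorentzian longest arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A.\,V.~Podobryaev showed that every attainable point is reached by a longest arc for certain left-invariant contact sub-Lorentzian structures on simply connected three-dimensional solvable Lie groups and on the universal cover of $\SL_2(\R)$. We give a short self-contained proof that treats all these structures at once, with an arbitrary upper semicontinuous anti-norm. The group is mapped to $2 \times 2$ matrices so that, along admissible curves, the first row turns at a rate comparable to the left-invariant Riemannian speed. This bounds the Riemannian length of admissible curves with given endpoints, and existence follows by weak compactness.
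\end{abstract}

\section{\label{sec-introduction}Introduction}

We begin by fixing the terminology. Throughout, $G$ is a connected Lie group, $\g$ is its Lie algebra, and $L_{x*}$ is the differential of the left shift by $x \in G$.

\begin{definition}
\label{def-sl}
Let $\dim G = 3$. \emph{A left-invariant contact sub-Lorentzian structure} on $G$ is specified by an orthonormal pair $X_1, X_2 \in \g$, with $X_1$ timelike and future directed, such that $X_1, X_2, [X_1,X_2]$ are linearly independent. Put
\begin{equation}
\label{eq-cone}
C^+ = \{u = u_1X_1 + u_2X_2 \mid u_1 \geqslant |u_2|\}, \qquad \nu(u) = \sqrt{u_1^2 - u_2^2}.
\end{equation}
\emph{The control} of an absolutely continuous curve $\gamma : [0,t_1] \to G$ is the $\g$-valued function $u$ defined by $\dot\gamma(t) = L_{\gamma(t)*}u(t)$. The curve is \emph{admissible} if $u(t) \in C^+$ almost everywhere, and then its \emph{length} is
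$$
\ell(\gamma) = \int_0^{t_1} \nu(u(t))\,dt.
$$
A point $x_1$ is \emph{attainable} from $x_0$ if some admissible curve goes from $x_0$ to $x_1$. The supremum of $\ell$ over these curves is denoted by $\dist_{sL}(x_0,x_1)$, and a curve that realizes it is \emph{a longest arc}.
\end{definition}

Since the controls range over a whole cone, a maximizing sequence of curves may escape to infinity. The classical hypothesis that prevents this is global hyperbolicity, see~\cite{grochowski,minguzzi}. L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite{lokutsievskiy-podobryaev} obtained existence from a closed 1-form that is positive on the cones and satisfies a growth condition. Podobryaev~\cite{podobryaev} then applied their result to the three-dimensional structures classified by M.~Grochowski, A.~Medvedev and B.~Warhurst~\cite{classification}. The aim of this note is a simpler proof of his theorem.

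The structures in that theorem are labelled by case numbers from~\cite[Table~1]{podobryaev} and by invariants $\kappa, \chi$. In a basis $X_1, X_2, X_3$ of $\g$, each of them has commutation relations of the form
\begin{equation}
\label{eq-commutators}
[X_1,X_2] = \mu X_2 + X_3, \qquad [X_1,X_3] = aX_2, \qquad [X_2,X_3] = bX_1,
\end{equation}
with the constants listed in Table~\ref{tb-cases}, see~\cite[\S\,5.2]{classification} and~\cite[Sec.~3--4]{podobryaev}. The reader may take this table as the definition of the cases. The choice of time orientation is immaterial, because passing to $-X_1, -X_2, X_3$ changes only the sign of $\mu$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Case & Simply connected group & $a$ & $b$ & $\mu$ \\ \hline\hline
1 & Heisenberg & $0$ & $0$ & $0$ \\ \hline
11--12, $\chi = \kappa$ & solvable & $2\chi$ & $0$ & $0$ \\ \hline
13--15 & solvable & $2\chi$ & $0$ & $\pm\sqrt{\kappa-\chi}$ \\ \hline
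10, $\kappa < \chi < 0$ & universal cover of $\SL_2(\R)$ & $\kappa+\chi$ & $\kappa-\chi$ & $0$ \\ \hline
9, $|\kappa| < -\chi$ & $\SU_2$ & $\kappa+\chi$ & $\kappa-\chi$ & $0$ \\ \hline
\end{tabular}
\caption{\label{tb-cases}Structure constants in the cases of Theorem~\ref{th-main}.}
\end{table}

\begin{theorem}[{\cite[Th.~1]{podobryaev}}]
\label{th-main}
Let $G$ be simply connected and let $x_0, x_1 \in G$.\\
\emph{(1)} In the solvable cases \emph{1}, \emph{11--12} with $\chi = \kappa$, and \emph{13--15}, a longest arc from $x_0$ to $x_1$ exists exactly when $x_1$ is attainable from $x_0$.\\
\emph{(2)} The same is true on $\widetilde{\SL}_2(\R)$ in case \emph{10} with $\kappa < \chi < 0$.\\
\emph{(3)} On $\SU_2$ \emph{(}case \emph{9)}, $\dist_{sL}(x_0,x_1) = +\infty$ whenever $x_1$ is attainable from $x_0$.
\end{theorem}

The square root in~\eqref{eq-cone} may be replaced by any \emph{anti-norm}, that is, an upper semicontinuous concave function $\nu : C^+ \to [0,+\infty)$ with $\nu(\lambda u) = \lambda\nu(u)$ for $\lambda \geqslant 0$. We prove the theorem in this stronger form.

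\begin{theorem}[{\cite[Th.~2]{podobryaev}}]
\label{th-general}
Assertions \emph{(1)} and \emph{(2)} hold for every anti-norm on the cone $C^+$ of~\eqref{eq-cone}. Assertion \emph{(3)} holds for every anti-norm on this cone that is not identically zero.
\end{theorem}

The last restriction is tacit in~\cite{podobryaev}. It is necessary, since all lengths vanish when $\nu \equiv 0$.

\begin{remark}
\label{rem-su2}
Assertion~(3) is proved by the usual loop argument, as in~\cite[Rem.~1]{podobryaev}. Choose $u \in C^+$ with $\nu(u) > 0$. Since $u_1X_1$ is the midpoint of $u$ and $u_1X_1 - u_2X_2 \in C^+$, concavity gives $\nu(X_1) > 0$. The eigenvalues of $X_1 \in \su_2$ are $\pm i\omega$ with $\omega > 0$. So $x_1\exp(tX_1)$, $0 \leqslant t \leqslant 2\pi/\omega$, is an admissible loop of positive length, and it can be appended any number of times to a curve ending at $x_1$.
\end{remark}

Assertions~(1) and~(2) both come from one identity. We construct a function $\theta : G \to \R$ whose derivative along admissible curves is
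$$
\dot\theta = \alpha u_1 + \beta u_2\cos 2\theta, \qquad \text{with constants } \alpha > \beta \geqslant 0.
$$
Thus $\dot\theta \geqslant (\alpha-\beta)u_1$, and the integral of the norm of the control is bounded in terms of the endpoints.

In~\cite{podobryaev} the two assertions are reduced to the existence theorem of~\cite{lokutsievskiy-podobryaev} by different arguments. The solvable cases use lemmas on dual cones and a computation of the annihilator of $[\g,\g]$ in each case. For $\widetilde{\SL}_2(\R)$, the cone is compared with the Killing cone and enlarged to a circular one, of the kind studied in~\cite{podobryaev-berger}. Then the multiplication law of the covering group is differentiated in coordinates, and the growth condition is checked in the Euclidean metric of these coordinates. The time function there is also an angle, the argument of a diagonal entry in $\SU_{1,1}$. Our proof needs none of these steps. The derivative of $\theta$ is read off from a linear system in the plane, and no growth estimate arises because speeds are measured in a left-invariant metric. Nor do we invoke any existence theorem of optimal control or causality theory.

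The ingredients themselves are known. The function $\theta$ is the angle of H.~Pr\"ufer~\cite{prufer} from Sturm--Liouville theory, or equivalently the angle of the rotation factor in the Iwasawa decomposition. Functions increasing along an invariant cone field are a standard tool for Lie semigroups~\cite{neeb}. Functions whose differential dominates a complete Riemannian norm on the cones are called steep, and they characterize global hyperbolicity, see~\cite{bernard-suhr,minguzzi} and, in the sub-Lorentzian setting,~\cite{beden}.

Section~\ref{sec-prelim} contains the compactness argument. In Section~\ref{sec-proof} we construct $\theta$ and finish the proof. Section~\ref{sec-cones} is a supplement on other cones and is not needed for Theorems~\ref{th-main} and~\ref{th-general}.

\section{\label{sec-prelim}Preliminaries}

In this section $G$ has any dimension, $C^+ \subset \g$ is a closed convex cone, and $\nu$ is an anti-norm on it. Admissible curves and their lengths are defined as above. Fix a Euclidean norm $|\cdot|$ on $\g$. The corresponding left-invariant Riemannian metric on $G$ is homogeneous, hence complete, so its closed balls are compact.

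\begin{remark}
\label{rem-param}
Parametrization by Riemannian arc length (see, e.g.,~\cite[Ch.~3]{abb}) replaces $u$ by $u/|u|$ and $dt$ by $|u|\,dt$. By homogeneity it preserves admissibility and $\ell$, and so does a linear change of time. Hence an admissible curve may be assumed to have constant speed on any prescribed interval. In particular, for nonconstant curves it makes no difference to require the Lipschitz property and nonzero velocity, as in the control problem of~\cite{podobryaev}.
\end{remark}

The next lemma is the easy bounded-speed case of~\cite[Th.~1]{lokutsievskiy-podobryaev}. We prove it by the classical direct method. As in that paper, we pass to the region under the graph of $\nu$.

\begin{lemma}
\label{lem-exist}
Suppose that a smooth function $\theta : G \to \R$ and a number $\varepsilon > 0$ satisfy
\begin{equation}
\label{eq-steep}
d\theta(L_{x*}u) \geqslant \varepsilon|u| \qquad \text{for all } x \in G, \ u \in C^+.
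\end{equation}
If $x_1$ is attainable from $x_0$, then there is a longest arc from $x_0$ to $x_1$.
\end{lemma}

\begin{proof}
Integrating~\eqref{eq-steep}, we see that every admissible curve from $x_0$ to $x_1$ has Riemannian length at most $R = (\theta(x_1) - \theta(x_0))/\varepsilon$. Take such curves $\gamma_n : [0,1] \to G$ of constant speed with $\ell(\gamma_n) \to \dist_{sL}(x_0,x_1)$, and let $v_n$ be their controls. The pairs $(v_n, \nu(v_n))$ take values in
$$
K = \{(u,z) \in C^+ \times \R \mid |u| \leqslant R, \ 0 \leqslant z \leqslant \nu(u)\}.
$$
This set is convex because $\nu$ is concave, and compact because $\nu$ is upper semicontinuous. Therefore the $K$-valued functions form a bounded closed convex subset of $L^2([0,1], \g \times \R)$, which is weakly sequentially compact. Passing to a subsequence, we may assume that $(v_n, \nu(v_n))$ converges weakly to a $K$-valued function $(v,z)$. By the Arzel\`a--Ascoli theorem, we may also assume that the $R$-Lipschitz curves $\gamma_n$ converge uniformly to a Lipschitz curve $\gamma$ from $x_0$ to $x_1$.

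For every smooth function $f$ on $G$,
$$
f(\gamma_n(t)) = f(x_0) + \int_0^t df\bigl(L_{\gamma_n(s)*}v_n(s)\bigr)\,ds.
$$
The covectors $df \circ L_{\gamma_n(s)*} \in \g^*$ converge uniformly in $s$ and $v_n$ converges weakly, so the same equality holds for $\gamma$ and $v$. Thus $v$ is the control of $\gamma$. Since $(v,z)$ takes values in $K$, the curve $\gamma$ is admissible and
\[
\ell(\gamma) = \int_0^1 \nu(v)\,dt \geqslant \int_0^1 z\,dt = \lim_{n \to \infty}\int_0^1 \nu(v_n)\,dt = \dist_{sL}(x_0,x_1). \qedhere
\]
\end{proof}

\section{\label{sec-proof}Structures on solvable Lie groups and on \texorpdfstring{$\widetilde{\SL}_2(\R)$}{the universal cover of SL(2,R)}}

We use Lie's theorem on homomorphisms~\cite[Th.~3.27]{warner}: if $G$ is simply connected, then every homomorphism from $\g$ to the Lie algebra of a Lie group $H$ is the differential of a smooth homomorphism $G \to H$.

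\begin{proof}[Proof of assertions \emph{(1)} and \emph{(2)} of Theorems~\emph{\ref{th-main}} and~\emph{\ref{th-general}}]
Attainability is necessary by definition. To prove that it is sufficient, we construct a function satisfying~\eqref{eq-steep} for the norm in which $X_1, X_2, X_3$ are orthonormal.

For real $\alpha, \beta$, the matrices
$$
Y_1 = \begin{pmatrix} 0 & \alpha \\ -\alpha & 0 \end{pmatrix}, \qquad
Y_2 = \begin{pmatrix} 0 & \beta \\ \beta & 0 \end{pmatrix}, \qquad
Y_3 = \begin{pmatrix} 2\alpha\beta & 0 \\ 0 & -2\alpha\beta \end{pmatrix}
$$
satisfy
$$
[Y_1,Y_2] = Y_3, \qquad [Y_1,Y_3] = -4\alpha^2Y_2, \qquad [Y_2,Y_3] = -4\beta^2Y_1.
$$
We choose $\alpha > \beta \geqslant 0$ so that they also satisfy~\eqref{eq-commutators}. In assertion~(1) we have $b = 0$ and take $\alpha = 1$, $\beta = 0$; then $Y_2 = Y_3 = 0$ and each relation reads $0 = 0$. In assertion~(2) we have $\mu = 0$ and $a < b < 0$, and take $\alpha = \frac12\sqrt{-a}$, $\beta = \frac12\sqrt{-b}$. By Lie's theorem there is a homomorphism $\Phi : G \to \SL_2(\R)$ whose differential sends $X_i$ to $Y_i$.

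The first row $(p,q)$ of the matrix $\Phi(x)$ never vanishes. As $G$ is simply connected, this row has a smooth polar angle $\theta : G \to \R$:
$$
(p,q) = \sqrt{p^2+q^2}\,(\cos\theta, \sin\theta).
$$
Let $x \in G$ and $u = u_1X_1 + u_2X_2 \in C^+$. Along the curve $x\exp(tu)$ we have $\dot\Phi = \Phi \cdot (u_1Y_1 + u_2Y_2)$. The first row of this equation is
$$
\dot p = -(\alpha u_1 - \beta u_2)\,q, \qquad \dot q = (\alpha u_1 + \beta u_2)\,p.
$$
Setting $t = 0$ and using $u_1 \geqslant |u_2|$, we obtain
\begin{equation}
\label{eq-angle}
d\theta(L_{x*}u) = \frac{p\dot q - q\dot p}{p^2+q^2} = \alpha u_1 + \beta u_2\cos 2\theta \geqslant (\alpha-\beta)u_1 \geqslant \frac{\alpha-\beta}{\sqrt2}\,|u|.
\end{equation}
Lemma~\ref{lem-exist} now gives a longest arc, whatever the anti-norm.
\end{proof}

Together with Remark~\ref{rem-su2}, this proves Theorems~\ref{th-main} and~\ref{th-general}.

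\begin{remark}
\label{rem-2star}
Existence is established in~\cite{podobryaev} for one more solvable case, numbered $2^*$, which does not appear in the statement of the theorem. There $X_3$ is central and $[X_1,X_2] = \lambda X_1 + \mu X_2 + X_3$. Take $\alpha = 1$, $\beta = 0$ and send $X_1, X_2, X_3$ to $Y_1, 0, -\lambda Y_1$. This is a homomorphism of Lie algebras. Since~\eqref{eq-angle} does not involve the image of $X_3$, the proof applies to the simply connected group in this case too.
\end{remark}

\section{\label{sec-cones}Structures with other cones}

The same angle works whenever the nonzero admissible velocities are represented by elliptic matrices.

\begin{theorem}
\label{th-elliptic}
Let $G$ be a simply connected Lie group, and let $\nu$ be an anti-norm on a closed convex cone $C^+ \subset \g$ containing no lines. Suppose that there is a homomorphism $\rho : \g \to \sll_2(\R)$ with $\det\rho(u) > 0$ for all $u \in C^+ \setminus 0$. If $x_1$ is attainable from $x_0$, then there is a longest arc from $x_0$ to $x_1$.
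\end{theorem}

\begin{proof}
Integrate $\rho$ to $\Phi : G \to \SL_2(\R)$ and define $\theta$ as in Section~\ref{sec-proof}. Then $d\theta(L_{x*}u)$ is the determinant $D(e,u)$ with rows $e = (\cos\theta(x), \sin\theta(x))$ and $e\rho(u)$. The set $B = \{u \in C^+ \mid |u| = 1\}$ is compact, and it is connected as the radial projection of the convex set $C^+ \setminus 0$. A traceless $2 \times 2$ matrix with positive determinant has no real eigenvalues, so $D$ does not vanish on $S^1 \times B$. Hence $D$ has constant sign there and is bounded away from zero. Lemma~\ref{lem-exist} applies to $\theta$ or to $-\theta$.
\end{proof}

\begin{remark}
For simply connected groups, Theorem~\ref{th-elliptic} contains both sufficient conditions of~\cite{podobryaev}. In~\cite[Th.~4]{podobryaev}, $\g = \sll_2(\R)$ and the Killing form is negative on $C^+ \setminus 0$. This form equals $-8\det u$, so we take $\rho(u) = u$. In~\cite[Cor.~1]{podobryaev}, $C^+ \cap [\g,\g] = 0$. Separating the compact convex hull of $B$ from $[\g,\g]$ gives a covector $\tau$ that vanishes on $[\g,\g]$ and is positive on $C^+ \setminus 0$, and we take $\rho(u) = \tau(u)\left(\begin{smallmatrix} 0 & 1 \\ -1 & 0 \end{smallmatrix}\right)$. We make no claim about the cases left open in~\cite[Table~1]{podobryaev}.
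\end{remark}

\end{document}
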